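# The Price of Uniform Last-Iterate Guarantees in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniform last-iterate (ULI) guarantee of Liu et al. (2024) requires that, with high probability, the action played in every round be within a vanishing tolerance of optimal. In $K$-armed bandits this is almost free: the tolerance can be $\widetilde O(\sqrt{K/t})$, the order of the minimax average regret. We show that it is no longer free when rewards are replaced by pairwise comparisons. In dueling bandits with a Condorcet winner, every vanishing ULI rate is $\Omega(\min\{1,K\sqrt{\log(1/\delta)/t}\})$, even if only the better arm of each duel is charged. An elimination algorithm matches this up to an absolute constant for all $t$ up to doubly exponential in $K$. We extend it to an algorithm that is also uniform-PAC with $\widetilde O(K/\epsilon^2)$ mistakes. Thus ULI needs a factor $\widetilde\Theta(K)$ more samples than uniform-PAC on the same problem. We then determine which of the two classical assumptions on preferences remove this cost. Finally, for Lipschitz preferences on $[0,1]^d$, the optimal ULI exponent is $1/(2d+2)$, although average regret decays with exponent $1/(d+2)$.

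## 1 Introduction

Regret and uniform-PAC bounds (Dann et al., 2017) limit the mistakes of a learner, but do not say when they occur. Liu et al. (2024) introduced the ULI guarantee to control their timing: the suboptimality in round $t$ must be at most $F(t)$, simultaneously for all $t$. They proved that ULI implies both cumulative guarantees, and obtained rates of order $t^{-1/2}$, up to logarithms, for multi-armed bandits, linear bandits and tabular MDPs. For bandits with finitely many arms, they also converted suitable low-regret algorithms into ULI algorithms of essentially the same rate.

Their evidence that ULI is strictly stronger than uniform-PAC concerns one algorithm, lil'UCB. On the same problem, elimination is near-optimal for both metrics. This leaves two questions:

1. *Is there a standard bandit problem on which every algorithm needs substantially more samples for ULI than uniform-PAC requires?*
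2. *If so, what is the optimal ULI rate, and what structure removes the extra cost?*

We answer both in dueling bandits, where the learner plays two arms and sees which one is preferred. *Strong* ULI requires both arms to be near-optimal, and *weak* ULI requires this of at least one. Our results are the following.

- **Lower bound.** With $K$ arms and a Condorcet winner, every vanishing strong or weak ULI rate is $\Omega(\min\{1,K\sqrt{\log(1/\delta)/t}\})$ (Theorem 3.1).
- **Matching upper bound.** The rate $O(\sqrt{(K^2\log(2/\delta)+K\log\log 4t)/t})$ is achievable, with no $\log K$ factor (Theorem 4.1).
- **Separation from uniform-PAC.** One algorithm attains that ULI rate and also plays an $\epsilon$-suboptimal arm in only $\widetilde O(K/\epsilon^2)$ rounds, for all $\epsilon$ at once (Theorem 4.2). Hence no general reduction turns uniform-PAC or regret bounds into ULI at logarithmic cost.
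- **Classification.** We find the rates under every combination of strong stochastic transitivity (SST) and the stochastic triangle inequality (STI); see Table 1.
- **Infinitely many arms.** For Lipschitz preferences on $[0,1]^d$, ULI changes the exponent of $t$ as if the dimension were doubled (Theorem 5.1).

| Preferences | Average regret | Uniform-PAC | Weak ULI | Strong ULI |
|---|---|---|---|---|
| Condorcet winner only | $\sqrt{K/t}$ | $K/\epsilon^2$ | $K/\sqrt t$ | $K/\sqrt t$ |
| STI | $\sqrt{K/t}$ | $K/\epsilon^2$ | $K/\sqrt t$ | $K/\sqrt t$ |
| SST | $\sqrt{K/t}$ | $K/\epsilon^2$ | $\sqrt{K/t}$ | $K/\sqrt t$ |
| SST and STI | $\sqrt{K/t}$ | $K/\epsilon^2$ | $\sqrt{K/t}$ | $\sqrt{K/t}$ |

*Table 1. Minimax orders up to logarithmic factors, with rates capped at one. The regret column was known.*

**Related work.** Yue et al. (2012) introduced $K$-armed dueling bandits, including SST, STI, and strong and weak regret. A Condorcet winner alone suffices for $\widetilde O(\sqrt{KT})$ regret, obtained by playing two adversarial bandit algorithms against each other (Ailon et al., 2014; Dudík et al., 2015; Saha and Gaillard, 2022). Recent work treats identification of the winner and its relation to regret (Saad et al., 2026; Wang and Ding, 2026). These objectives do not impose a tolerance on every round.

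The closest constructions are due to Falahatgar et al. (2017, 2018). They prove $\Omega(K^2)$ bounds for ranking under SST and, under a total order alone, for finding an arm that no arm beats by $\epsilon$. The idea of hiding one large entry in a nearly tied matrix is theirs. In their tasks the answer is judged against many arms. Here an arm is judged only against the winner, exactly as in regret. Our contribution is to show that a learner who must keep improving is still forced to find the hidden entry, and to find it early.

Sukenik and Merlis (2026) compare ULI and uniform-PAC with an expected notion of sample complexity. Fiegel et al. (2026) prove last-iterate lower bounds for the mixed strategies of uncoupled players in zero-sum games, whereas our learner controls and observes both sides. We know of no earlier published result that separates ULI from uniform-PAC by a polynomial factor for all algorithms.

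## 2 Preliminaries

### 2.1 Framework

**Dueling bandits.** An instance is a skew-symmetric matrix $M\in[-1,1]^{K\times K}$ with $K\ge2$. In round $t$ the learner chooses a *duel* $(A_t,B_t)\in[K]^2$, where $A_t=B_t$ is allowed. It observes $Y_t\in\{-1,1\}$ with conditional mean $M(A_t,B_t)$. We assume a *Condorcet winner*: an arm $a^\star$ with $M(a^\star,a)>0$ for all $a\ne a^\star$.

**Suboptimality notation.** The gap of arm $a$ is $\Delta_a=M(a^\star,a)$. The *strong gap* of a duel $(a,b)$ is $\max\{\Delta_a,\Delta_b\}$, and its *weak gap* is $\min\{\Delta_a,\Delta_b\}$. We write $\Delta_t$ for the gap of the duel in round $t$, which is the strong gap unless stated otherwise.

**Preference classes.** CW is the class of all instances above. The next two classes require a total order $\succ$ such that $M(x,y)>0$ whenever $x\succ y$. In addition, for all $x\succ y\succ z$,

$$\text{SST:}\quad M(x,z)\ge\max\{M(x,y),M(y,z)\},\qquad\quad \text{STI:}\quad M(x,z)\le M(x,y)+M(y,z).$$

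### 2.2 Performance Metrics

Let $R_T=\sum_{t\le T}\Delta_t$ and $N_\epsilon=\sum_{t\ge1}\mathbb I\{\Delta_t>\epsilon\}$. Algorithms may be randomized and may depend on $\delta\in(0,1)$. We write $L=\log(1/\delta)$. Constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ hides logarithmic factors.

**Definition 2.1 (Uniform-PAC; Dann et al., 2017).** An algorithm is uniform-PAC with bound $G$ on a class if $\mathbb P(\forall\epsilon>0: N_\epsilon\le G(\epsilon))\ge1-\delta$ on every instance of the class.

**Definition 2.2 (ULI; Liu et al., 2024).** An algorithm is strongly (weakly) ULI with rate $F$ on a class if the strong (weak) gaps satisfy $\mathbb P(\forall t:\Delta_t\le F(t))\ge1-\delta$ on every instance of the class.

We take $F$ to be nonincreasing, replacing $F(t)$ by $\sup_{s\ge t}F(s)$ if needed. Liu et al. also prescribe a functional form for $F$, which our lower bounds do not need.

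## 3 Lower Bound for Dueling Bandits with Finitely Many Arms

Our main result says that an algorithm whose rate beats $K\sqrt{L/t}$ at a single time can never converge.

**Theorem 3.1.** *Let $K\ge3$ and $\delta\le1/10$. Suppose an algorithm is weakly ULI on STI, or strongly ULI on SST, with rate $F$. Define*
$$\epsilon_t=\min\Big\{\frac12,\ \frac K{20}\sqrt{\frac Lt}\Big\}.$$
*If $F(t)<\epsilon_t$ for some $t$, then $F(T)\ge\epsilon_t/\sqrt K$ for every $T$. In particular, if $F(T)\to0$, then $F(t)\ge\epsilon_t$ for all $t$.*

Strong ULI implies weak ULI, and STI is contained in CW. So the bound holds for both notions on both STI and CW. The hard instances have no ties, and their minimum gap is at least $\epsilon_t/\sqrt K$. The proof is in Appendix A.

**High-level idea.** Hide three arms that beat all others by a small margin $\eta$. One of the three is the winner, and it beats the other two by a larger margin $\epsilon$. Only a duel inside the triple can reveal which one it is. Before about $K^2/\epsilon^2$ rounds, a typical triple has seen too few such duels.

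Once the tolerance is below $\epsilon$, it is too late to look, because any duel inside the triple may consist of the two bad arms. Once the tolerance is below $\eta$, every duel must contain the winner, which the learner has had no safe way to find.

For comparison, the usual change-of-measure argument gives the lower bounds for all other entries of Table 1.

**Proposition 3.2.** *Let $K\ge8$, $\delta\le1/10$, $T\ge1$ and $\eta=\min\{\frac12,\frac18\sqrt{KL/T}\}$. For every algorithm there is an instance satisfying SST and STI on which, with probability greater than $\delta$, at least half of the first $T$ duels have weak gap $\eta$.*

## 4 Achieving Optimal ULI and Near-Optimal Uniform-PAC

### 4.1 Elimination Achieving the Optimal ULI Rate

Comparing all active pairs, as in Urvoy et al. (2013), gives the rate $\widetilde O(K/\sqrt t)$ by the elimination principle of Liu et al. (2024, Theorem 3.1). Two changes remove the logarithmic factors from the leading term.

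**High-level idea.** First, each pair undergoes a one-sided sequential test (Wald, 1945), while the evidence against an arm is pooled over its opponents, in the spirit of Yue and Joachims (2011). Long tests accumulate pooled evidence, so the length of a phase is bounded deterministically.

Second, only tests against the winner need to be reliable. We allow arm $i$ to miss with probability about $\delta/w(i)^2$, where $w(i)-1$ counts the arms it has eliminated. These probabilities are summable for the winner, and they are cheap on average because $\sum_iw(i)<2K$.

> **Algorithm 1: Elimination with pooled tests**
>
> **Initialize:** all arms are active and $w(i)=1$ for all $i$. Once a single arm is active, play it against itself forever.
>
> For phases $m=1,2,\dots$, set $\gamma=2^{-m}$ and $H=2\gamma^{-1}\log(8m^2/\delta)$. For $j=1,\dots,K$, *examine* $j$ as follows.
>
> Set $Z=0$. For each $i\ne j$ in turn, if $i$ and $j$ are active, run the *test* $(i,j)$:
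>
> 1. Set $S=0$ and $h=\gamma^{-1}\log(8w(i)^2/\delta)$.
> 2. While $i$ and $j$ are active and $S>-h$: play $(i,j)$ and observe $Y$; add $Y-\gamma/2$ to $S$; add $Y-\gamma/4$ to $Z$; eliminate $j$ if $Z\ge H$.
> 3. If $j$ is now inactive, increase $w(i)$ by one.

**Theorem 4.1.** *For every $\delta\in(0,1)$, Algorithm 1 is strongly ULI on CW with*
$$F(t)=O\left(\sqrt{\frac{K^2\log(2/\delta)+K\log\log(4t)}{t}}\right).$$

The proof is in Appendix B. Together with Theorem 3.1, it shows that for $K\ge3$ and $\delta\le1/10$ the optimal vanishing ULI rate on CW, strong or weak, is
$$\Theta\big(\min\{1,K\sqrt{L/t}\}\big)\qquad\text{whenever }\log\log(4t)\le KL.$$

### 4.2 Separating ULI from Uniform-PAC

An algorithm that treats all pairs equally can make order $K^2/\epsilon^2$ mistakes of size $\epsilon$. A regret bound does not help either, since it permits infinitely many. We therefore need a new algorithm.

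**High-level idea.** A bad arm may survive for a long time, provided it is rarely played. So we *audit the history*: a suspect is drawn from the arms played recently and compared with a challenger. Challengers are drawn in proportion to one plus their past successes. The winner succeeds against every bad suspect, so its weight grows geometrically as long as bad arms keep being played. Weights never exceed $K$, so this cannot last long. We run one audit thread for each accuracy $2^{-k}$, and each thread audits the plays of all threads.

**Schedule.** Let $p_k$ be the power of two in $[4k^2,8k^2)$. Thread $k\ge1$ receives one residue class of even rounds modulo $p_k$. Disjoint classes can be chosen greedily, because $p_k$ divides $p_{k+1}$ and $\sum_k1/p_k<1/2$. Thread $0$ receives all remaining rounds, including every odd round. Define
$$\rho(n)=\sqrt{\frac{2\log(8K^2n^2/\delta)}n},\qquad n_k=\min\{n:\rho(n)\le2^{-k-1}\},\qquad \ell_k=n_kp_k.$$
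The function $\rho$ is decreasing. The $r$-th *$k$-block* is the set of rounds in $((r-1)\ell_k,r\ell_k]$. It contains exactly $n_k$ rounds of thread $k$.

> **Algorithm 2: Elimination with audits**
>
> All threads share one active set. To *idle* is to play any active arm against itself.
>
> **Thread $0$** runs Algorithm 1, resuming it at each of its rounds.
>
> **Thread $k\ge1$** starts with $w_k(i)=1$ for all $i$ and idles in the first $k$-block. In each later $k$-block:
>
> 1. At the start, draw $J$ uniformly from the $2\ell_k$ arms played in the previous $k$-block, counted with multiplicity. Independently draw an active arm $I$ with probability proportional to $w_k(I)$.
> 2. In each round of thread $k$, play $(I,J)$ if these arms are distinct and active. Otherwise idle.
> 3. At the end, increase $w_k(I)$ by one if any thread eliminated $J$ during this block.
>
> **Pair rule.** After a thread $k\ge1$ plays two distinct arms, consider all $n$ duels between them in threads $k'\ge1$. If the empirical margin of one over the other exceeds $\rho(n)$, eliminate the loser.

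**Theorem 4.2.** *On every instance in CW, with probability at least $1-\delta$, Algorithm 2 satisfies both the bound of Theorem 4.1 for all $t$ and*
$$N_\epsilon=O\left(\frac K{\epsilon^2}\,\log^2\frac2\epsilon\,\log^2\frac{2K}{\delta\epsilon}\right)\qquad\text{for all }\epsilon\in(0,1).$$

The proof is in Appendix C. Since $R_T\le\int_0^1\min\{T,N_\epsilon\}\,d\epsilon$, the algorithm also has regret $\widetilde O(\sqrt{KT})$ for all $T$.

Theorems 3.1 and 4.2 give the separation. The *number* of $\epsilon$-mistakes can be kept to $\widetilde O(K/\epsilon^2)$, but no convergent ULI algorithm can promise that the *last* one occurs before round $\Omega(K^2L/\epsilon^2)$.

### 4.3 Recovering the Regret Rate under Transitivity

The remaining entries of Table 1 follow by running Seq-Eliminate (Falahatgar et al., 2017) in phases and adding an elimination pass.

> **Algorithm 3: Elimination with a champion**
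>
> **Initialize:** all arms are active, and $c$ is any arm. Once only $c$ is active, play $(c,c)$ forever.
>
> For phases $m=1,2,\dots$, set $\gamma=2^{-m}$. A *match* consists of $\lceil8\gamma^{-2}\log(8Km^2/\delta)\rceil$ fresh duels. An arm *wins* it if its empirical margin exceeds $\gamma/2$.
>
> 1. Go through the active arms $j$. If $j\ne c$, play a match between them, and set $c\leftarrow j$ if $j$ wins.
> 2. Play a match between $c$ and each other active arm, and eliminate that arm if $c$ wins.

**Theorem 4.3.** *Algorithm 3 is weakly ULI on SST, and strongly ULI on $\mathrm{SST}\cap\mathrm{STI}$, with $F(t)=O\big(\sqrt{K\log(K\log(4t)/\delta)/t}\big)$.*

The proof is in Appendix D. Neither assumption affects the minimax regret, yet strong ULI attains the regret rate with both and with neither one alone.

## 5 The Optimal ULI Exponent with Infinitely Many Arms

Now let the arm set be $[0,1]^d$. The class $\mathrm{Lip}_d$ consists of the skew-symmetric functions $M$ with values in $[-1,1]$ that have a Condorcet winner and satisfy $|M(x,y)-M(x',y)|\le\|x-x'\|_\infty$.

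**Theorem 5.1.** *The following hold on $\mathrm{Lip}_d$.*

1. *If $\delta\le1/10$, every strong ULI rate with $F(T)\to0$ satisfies, for all $t$,*
$$F(t)\ge\frac18\min\Big\{1,\Big(\frac L{20t}\Big)^{1/(2d+2)}\Big\}.$$
2. *Some algorithm is strongly ULI with $F(t)=O\big(((d\log(4t)+L)/t)^{1/(2d+2)}\big)$.*
3. *For fixed $d$ and each $T$, some algorithm has $R_T/T=\widetilde O(T^{-1/(d+2)})$ with probability at least $1-\delta$.*

Part 3 follows from known techniques and is included for comparison. Already on an interval, the rates are $t^{-1/4}$ for ULI and $t^{-1/3}$ for average regret. The proof is in Appendix E.

**Why a new construction is needed.** With continuous preferences, a learner can approach a suspicious region gradually and detect a hidden bump while its gap is still small. We prevent this with an interaction that vanishes unless one of the two arms is already more than halfway up its bump.

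## 6 Conclusions and Future Work

The near-optimal ULI guarantees of Liu et al. (2024) do not extend to comparison feedback. Relative to uniform-PAC, ULI costs a factor $\widetilde\Theta(K)$ in samples with $K$ arms. Relative to regret, it costs a worse exponent with Lipschitz preferences. Some questions remain open.

- What is the optimal coefficient of $\log\log t$ in Theorem 4.1?
- What is the optimal rate if each round is charged the conditional expectation of its gap, rather than the gap of the arms actually played?
- What is the optimal weak ULI exponent on $\mathrm{Lip}_d$?

# Appendix

We use three standard facts.

- *Hoeffding's lemma:* a $\{\pm1\}$-valued $Y$ with mean $\mu$ satisfies $\mathbb Ee^{\lambda Y}\le e^{\lambda\mu+\lambda^2/2}$.
- *Hoeffding's inequality:* the average of $n$ independent copies of $Y$ differs from $\mu$ by more than $x$ with probability at most $2e^{-nx^2/2}$.
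- *Ville's inequality:* a nonnegative supermartingale started at $1$ ever reaches $1/p$ with probability at most $p$.

## A Omitted Details of Section 3

### A.1 A General Lower Bound

Let $\delta\le1/10$. If two laws satisfy $Q(E)\ge1/3$ and $P(E)\le\delta$ for an event $E$, data processing gives
$$\mathrm{KL}(Q\|P)\ge\mathrm{kl}(\tfrac13,\delta)\ge\frac L3-\Big(\log3-\frac23\log2\Big)\ge\frac L{18}.\tag{1}$$
The last step uses $L\ge\log10$. Also, for $|\mu|\le1/2$, the divergence from a fair sign to a sign with mean $\mu$ is
$$-\tfrac12\log(1-\mu^2)\le\mu^2.\tag{2}$$

Let $\mathbb E_0$ denote expectation when all outcomes are fair signs. The next lemma applies to any arm set and to either notion of gap.

**Lemma A.1.** *Let $M^1,\dots,M^r$, with $r\le3$, be instances with values in $[-\frac12,\frac12]$. Let $D$ be a set of duels such that:*

- *(a) the instances agree on all duels outside $D$;*
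- *(b) every duel in $D$ has gap at least $\epsilon$ in some instance;*
- *(c) every duel outside $D$ has gap at least $\eta$ in some instance.*

*Suppose an algorithm is ULI on these instances with rate $F$, where $F(t)<\epsilon$ and $F(T)<\eta$ for some $T>t$. Then*
$$\max_u\ \mathbb E_0\sum_{s\le t}M^u(A_s,B_s)^2\ge\frac L{18}.$$

*Proof.* View the algorithm as a deterministic function of a random seed and the past outcomes. Let $\tau$ be the first round in $(t,T]$ whose duel lies in $D$, and let $\tau=T$ if there is none. The *record* consists of the seed and the outcomes strictly before $\tau$, padded with zeros to length $T$. It determines $\tau$ and the duel chosen in round $\tau$.

Let $P^u$ be the law of the record under $M^u$. Let $Q$ be its law when outcomes are fair up to round $t$ and follow $M^1$ afterwards. By (a), the outcomes in rounds $t<s<\tau$ have the same conditional laws under $Q$ and every $P^u$. The chain rule and (2) therefore give
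$$\mathrm{KL}(Q\|P^u)\le\mathbb E_0\sum_{s\le t}M^u(A_s,B_s)^2.$$

Let $E_u$ be the event that the duel in round $\tau$ has gap greater than $F(\tau)$ in $M^u$. The ULI guarantee gives $P^u(E_u)\le\delta$.

These events cover all records. If the duel is in $D$, use (b) and $F(\tau)\le F(t)<\epsilon$. Otherwise $\tau=T$, and we use (c) and $F(T)<\eta$. Hence $Q(E_u)\ge1/3$ for some $u$, and (1) completes the proof. ∎

### A.2 Proof of Theorem 3.1

Set $\epsilon=\epsilon_t$, $\eta=\epsilon/\sqrt K$ and $\xi=\epsilon/K$. Suppose for a contradiction that $F(t)<\epsilon$ and $F(T)<\eta$. By monotonicity we may take $T>t$.

For each set $U$ of two or three arms we construct a family of instances. Arms outside $U$ are called *outsiders* and are always ordered among themselves by index. It suffices to specify $M(x,y)$ for $x\succ y$.

**Weak ULI on STI.** Let $|U|=3$. For $u\in U$, the order in $M^u$ places $u$ first, then the other two members of $U$, then the outsiders. For $x\succ y$, set
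$$M^u(x,y)=\begin{cases}\epsilon&\text{if }x=u\text{ and }y\in U,\\ \eta&\text{if }x\in U\text{ and }y\notin U,\\ \xi&\text{otherwise.}\end{cases}$$

To verify STI, take $x\succ y\succ z$. If all three are in $U$, it reads $\epsilon\le\epsilon+\xi$. If none is, it reads $\xi\le2\xi$. Otherwise $M^u(x,z)=\eta$, and one of $M^u(x,y)$ and $M^u(y,z)$ also equals $\eta$.

Let $D$ be the set of duels between distinct members of $U$. Condition (a) is immediate. Every duel omits some $u\in U$, and so has weak gap at least $\eta$ in $M^u$. If the duel is in $D$, that gap is $\epsilon$. This proves (b) and (c).

**Strong ULI on SST.** Let $U=\{i,j\}$ with $i<j$, and define two instances.

- In $M^1$, arm $i$ is first and arm $j$ is last. Set $M^1(i,j)=\epsilon$ and $M^1(i,y)=\eta$ for outsiders $y$. All other margins are $\xi$.
- In $M^2$, arm $j$ is first and arm $i$ is second. For $x\succ y$, set $M^2(x,y)=\eta$ if $x\in U$, and $M^2(x,y)=\xi$ otherwise.

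In both instances $M(x,z)\ge M(x,y)\ge M(y,z)$ whenever $x\succ y\succ z$, so SST holds.

Let $D$ be the set of duels containing $j$. The instances agree outside $D$. Duels in $D$ have strong gap $\epsilon$ in $M^1$, and all other duels have strong gap $\eta$ in $M^2$. Thus (a)–(c) hold.

**Choosing $U$.** In both constructions, for distinct $x,y$, the quantity $M^u(x,y)^2$ is at most $\epsilon^2$, $\eta^2$ or $\xi^2$ according as two, one or none of $x,y$ lie in $U$. Call this bound $b_U(x,y)$, and set $b_U(x,x)=0$. For $U$ uniform among the sets of the required size,
$$\mathbb E_U\,b_U(x,y)\le\frac{6}{K(K-1)}\epsilon^2+\frac6K\eta^2+\xi^2\le\frac{16\epsilon^2}{K^2}.$$
The law underlying $\mathbb E_0$ does not depend on $U$. Hence some $U$ satisfies
$$\max_u\mathbb E_0\sum_{s\le t}M^u(A_s,B_s)^2\le\mathbb E_0\sum_{s\le t}b_U(A_s,B_s)\le\frac{16t\epsilon^2}{K^2}\le\frac L{25}.$$
This contradicts Lemma A.1. ∎

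### A.3 Proof of Proposition 3.2

Under fair outcomes, some arm $j$ appears in at most $2T/K\le T/4$ of the first $T$ duels in expectation. Let $E$ be the event that it appears in at most $T/2$ of them. By Markov's inequality, $E$ has probability at least $1/2$ under fair outcomes.

Place $j$ first in the order, let it beat every other arm by $\eta$, and let all other margins be $\eta/\sqrt K$. This instance satisfies SST and STI. By (2), the divergence over $T$ rounds is at most $3T\eta^2/K\le3L/64<L/18$. By (1), $E$ has probability greater than $\delta$ on this instance. Every duel without $j$ has weak gap $\eta$. ∎

## B Proof of Theorem 4.1

For use in Appendix C, the first three lemmas allow other threads to eliminate arms between the rounds of Algorithm 1.

**Lemma B.1.** *Phase $m$ always contains $O\big(4^m(K^2\log(2/\delta)+K\log m)\big)$ duels.*

*Proof.* Each arm causes at most one increment of $w$. So at all times
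$$\sum_i\log w(i)\le\sum_i(w(i)-1)\le K.$$

Consider any moment in the examination of $j$, after $n$ duels. Let $S_i$ and $h_i$ be the latest values of $S$ and $h$ in each test $(i,j)$ begun so far. The weights defining the $h_i$ do not change while $j$ is active. By construction,
$$Z=\sum_iS_i+\frac{n\gamma}4.$$
The stopping rules and bounded increments give $Z\le H+1$ and $S_i\ge-h_i-2$. Since $\gamma\le1/2$,
$$n\le\frac4\gamma\Big(H+1+\sum_i(h_i+2)\Big)\le\frac4{\gamma^2}\Big(2\log\frac{8m^2}\delta+1+K\log\frac8\delta+3K\Big).$$
Sum over the $K$ examinations. ∎

**Lemma B.2.** *With probability at least $1-\delta/4$, the rule $Z\ge H$ never eliminates $a^\star$.*

*Proof.* During an examination of $a^\star$, every outcome has conditional mean at most zero. By Hoeffding's lemma, $e^{\gamma Z/2}$ is a supermartingale. Ville's inequality bounds the probability of elimination in phase $m$ by $e^{-\gamma H/2}=\delta/(8m^2)$. Sum over $m$. ∎

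Call a test $(i,j)$ in phase $m$ *critical* if $i=a^\star$ and $\Delta_j\ge2^{-m}$.

**Lemma B.3.** *Outside an event of probability at most $\delta/4$, the following holds. If $a^\star$ is never eliminated, then for every $m$, all arms active after phase $m$ have gap below $2^{-m}$.*

*Proof.* In a critical test, Hoeffding's lemma gives
$$\mathbb Ee^{-\gamma(Y-\gamma/2)}\le e^{-\gamma^2+\gamma^2/2+\gamma^2/2}=1,$$
so $e^{-\gamma S}$ is a supermartingale. Suppose the test begins with $w(a^\star)=v$. Then its conditional probability of reaching $S\le-h$ is at most $e^{-\gamma h}=\delta/(8v^2)$.

For each $v\ge1$, apply this to the first critical test that begins with $w(a^\star)=v$, if there is one. Outside an event of probability $\sum_v\delta/(8v^2)\le\delta/4$, none of these tests reaches $S\le-h$.

Now suppose also that $a^\star$ is never eliminated. Each of these tests ends, by Lemma B.1. It must end with $j$ inactive, so $w(a^\star)$ then increases. Hence every critical test is the first for its value of $v$, and every critical test ends with $j$ inactive.

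Finally, an arm $j\ne a^\star$ that is active after phase $m$ has survived the test $(a^\star,j)$ in that phase. That test was therefore not critical. ∎

**Lemma B.4.** *Let $\alpha\ge2$, and let $g\ge1$ be nondecreasing on $[1,\infty)$. Suppose phase $m$ has at most $2^{\alpha m}g(m)$ rounds, each with gap at most $c2^{-m}$. Then*
$$\Delta_t\le c\Big(\frac{2g(\log_2(2t))}t\Big)^{1/\alpha}.$$

*Proof.* If round $t$ lies in phase $m$, then $t\le2\cdot2^{\alpha m}g(m)$. If $m\le\log_2(2t)$, rearranging gives the claim. Otherwise $2^{-m}\le1/t\le t^{-1/\alpha}$. ∎

*Proof of Theorem 4.1.* By Lemmas B.2 and B.3, with probability at least $1-\delta/2$ the winner stays active and all arms active in phase $m$ have gap at most $2\cdot2^{-m}$. For $m=1$ this holds because gaps are at most one. If a single arm remains, it is $a^\star$ and the gap is zero. Apply Lemma B.4 with $\alpha=2$ and the bound of Lemma B.1. ∎

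## C Proof of Theorem 4.2

Every thread plays only active arms. Each elimination removes one of two distinct active arms, so the active set is never empty and there are at most $K-1$ eliminations.

**The good event.** For each unordered pair, orient its outcomes consistently. Its successive outcomes in threads $k\ge1$ form an i.i.d. sequence. By Hoeffding's inequality, its first $n$ outcomes have empirical mean within $\rho(n)$ of the true margin, for all pairs and all $n$, except with probability
$$\binom K2\sum_{n\ge1}\frac{\delta}{4K^2n^2}\le\frac\delta4.$$

Let $\mathcal E$ be the intersection of this event with those of Lemmas B.2 and B.3. Then $\mathbb P(\mathcal E)\ge1-3\delta/4$. On $\mathcal E$, neither elimination rule removes $a^\star$.

**ULI.** Assign each round to the phase of the latest duel of thread $0$. That thread owns every odd round, so the phase lengths in Lemma B.1 at most double. The proof of Theorem 4.1 then applies on $\mathcal E$.

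**Uniform-PAC.** Fix $k\ge1$, and call an arm *bad* if its gap exceeds $2^{-k}$. For the $r$-th $k$-block, $r\ge2$, define the following.

- $\mathcal G_r$ is the history just before thread $k$ draws its pair $(I_r,J_r)$.
- $v_r$ is the value of $w_k(a^\star)$ at that moment.
- $f_r$ is the conditional probability, given $\mathcal G_r$, that $J_r$ is bad and active at that moment.

Set
$$X_r=\frac{\mathbb I\{I_r=a^\star,\ J_r\text{ is bad and active}\}}{v_r}\in[0,1],\qquad\mu_r=\mathbb E[X_r\mid\mathcal G_r].$$
Each arm causes at most one increment of $w_k$, so the total weight is at most $2K$. The two draws are conditionally independent. Therefore
$$\mu_r\ge\frac{f_r}{2K}\qquad\text{whenever }a^\star\text{ is active.}\tag{3}$$

**Lemma C.1.** *On $\mathcal E$, we have $\sum_{r\ge2}X_r\le1+\log K$.*

*Proof.* Suppose $X_r>0$ and $J_r$ is still active at the end of block $r$. Then thread $k$ played $(a^\star,J_r)$ in all its $n_k$ rounds of the block. After the last of them, the pair had $n\ge n_k$ samples, and its empirical margin was at least
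$$\Delta_{J_r}-\rho(n)>2^{-k}-2^{-k-1}\ge\rho(n).$$
The pair rule would have eliminated $J_r$, a contradiction.

So whenever $X_r>0$, the arm $J_r$ is eliminated during block $r$ and $w_k(a^\star)$ increases. There are at most $K-1$ such blocks, and their values $v_r$ are distinct positive integers. The sum is thus at most $\sum_{v<K}1/v$. ∎

Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E[e^{-X_r}\mid\mathcal G_r]\le e^{-\mu_r/2}$. Hence $\exp\big(\sum_{r=2}^R(\mu_r/2-X_r)\big)$ is a supermartingale in $R$. Put $\delta_k=\delta/(8k^2)$. By Ville's inequality, except with probability $\delta_k$,
$$\sum_{r\ge2}\mu_r\le2\sum_{r\ge2}X_r+2\log(1/\delta_k).\tag{4}$$
As $\sum_k\delta_k\le\delta/4$, the event $\mathcal E$ and inequality (4) for all $k$ hold together with probability at least $1-\delta$. In that case, (3) and Lemma C.1 give
$$\sum_{r\ge2}f_r\le4K\log(eK/\delta_k).$$

We now count the rounds, in all threads, in which a bad arm is played. At most $K-1$ of the $k$-blocks contain an elimination, and they contribute at most $K\ell_k$ rounds. If block $r-1$ contains no elimination, every arm played in it is still active when block $r$ starts. That block then contributes at most $2\ell_kf_r$ rounds. Consequently,
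$$N_{2^{-k}}\le K\ell_k+2\ell_k\sum_{r\ge2}f_r\le9K\ell_k\log(eK/\delta_k).$$

Finally, $\ell_k\le8k^2n_k=O\big(k^24^k\log(2^kK/\delta)\big)$. Given $\epsilon\in(0,1)$, take $k=\lceil\log_2(1/\epsilon)\rceil$ and use $N_\epsilon\le N_{2^{-k}}$. ∎

## D Proof of Theorem 4.3

Phase $m$ contains at most $2K$ matches. Each has error greater than $\gamma/2$ with conditional probability at most $\delta/(4Km^2)$. So with probability at least $1-\delta$, every match is accurate to $\gamma/2$. We work on this event.

An arm that wins a match is higher in the order than its opponent. Hence $a^\star$ is never eliminated, and the champion only moves up. Under SST, $x\succ y$ implies $\Delta_x\le\Delta_y$, so the champion's gap never increases.

When the first pass reaches $a^\star$, either $a^\star$ is or becomes the champion, or $\Delta_c\le\gamma$. In all cases $\Delta_c\le2^{-m}$ from then on. Every duel contains the champion, so weak gaps in phase $m+1$ are at most $2^{-m}$.

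Now assume STI as well. An arm $j$ that survives the second pass has $M(c,j)\le\gamma$. If $j\succ c$, then $\Delta_j\le\Delta_c\le\gamma$. If $c\succ j$, then $\Delta_j\le\Delta_c+M(c,j)\le2\gamma$. So strong gaps in phase $m+1$ are at most $2\cdot2^{-m}$.

Phase $m$ has $O(4^mK\log(8Km^2/\delta))$ rounds, and Lemma B.4 gives both claims. ∎

## E Proof of Theorem 5.1

### E.1 Lower Bound

Fix $t$ and put $\epsilon=\frac14\min\{1,(L/(20t))^{1/(2d+2)}\}$. Suppose for a contradiction that $F(t)<\epsilon/2$.

The grid $4\epsilon\mathbb Z^d\cap[0,1]^d$ has $N\ge\max\{2,(4\epsilon)^{-d}\}$ points. Put $\eta=\epsilon/\sqrt N$, and choose $T>t$ with $F(T)<\eta$. For each grid point $a$, let
$$\phi_a(x)=\Big(1-\frac{\|x-a\|_\infty}{2\epsilon}\Big)_+.$$
These functions are $1/(2\epsilon)$-Lipschitz, and at most one of them is positive at any point.

For distinct grid points $a,b$, set $\psi=\phi_a+\phi_b=\max\{\phi_a,\phi_b\}$ and $G(x,y)=(\phi_a(x)+\phi_b(y)-1)_+$. Define two skew-symmetric functions
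$$M^\pm(x,y)=\pm\epsilon\big(G(x,y)-G(y,x)\big)+\eta\big(\psi(x)-\psi(y)\big).$$

**The instances lie in $\mathrm{Lip}_d$.** The inequality $G(x,y)>0$ requires both $\phi_a(x)>0$ and $\phi_b(y)>0$. So for fixed $y$, at least one of $G(\cdot,y)$ and $G(y,\cdot)$ vanishes identically. Each of the two terms of $M^\pm$ is therefore $\frac12$-Lipschitz in $x$, and $|M^\pm|\le\epsilon+\eta\le\frac12$. Moreover,
$$M^+(a,y)=\epsilon\phi_b(y)+\eta(1-\psi(y)),\qquad M^-(b,y)=\epsilon\phi_a(y)+\eta(1-\psi(y)).\tag{5}$$
Thus $a$ is the Condorcet winner of $M^+$, $b$ is that of $M^-$, and (5) gives the gaps.

**The conditions of Lemma A.1 hold.** Let $D=\{(x,y):G(x,y)+G(y,x)>0\}$.

- The instances agree outside $D$.
- A duel in $D$ contains an arm with $\phi_a>1/2$ or $\phi_b>1/2$. By (5), its strong gap is at least $\epsilon/2$ in one instance.
- Every arm $y$ has $\phi_a(y)=0$ or $\phi_b(y)=0$. In the first case its gap in $M^+$ is $\epsilon\phi_b(y)+\eta(1-\phi_b(y))\ge\eta$. In the second case the same holds in $M^-$.

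So the lemma applies with $\epsilon/2$ in place of $\epsilon$.

**Choosing $a$ and $b$.** We have
$$M^\pm(x,y)^2\le2\epsilon^2\,\mathbb I\{(x,y)\in D\}+2\eta^2\,\mathbb I\{\psi(x)+\psi(y)>0\}.$$
For a fixed duel and a uniformly random pair of distinct grid points, the two indicators have expectations at most $2/(N(N-1))\le4/N^2$ and $4/N$. Hence some pair satisfies
$$\max_\pm\mathbb E_0\sum_{s\le t}M^\pm(A_s,B_s)^2\le\frac{16t\epsilon^2}{N^2}\le t(4\epsilon)^{2d+2}\le\frac L{20}.$$
This contradicts Lemma A.1. ∎

### E.2 ULI Upper Bound

Phase $m$ has a collection of active closed dyadic cubes of side $\gamma=2^{-m}$, starting with all $2^d$ cubes in phase $1$. The phase proceeds as follows.

1. Play each pair of active centres $\lceil8\gamma^{-2}\log(4^{dm+1}m^2/\delta)\rceil$ times.
2. Remove every cube whose centre loses to another centre by an empirical margin greater than $\gamma$.
3. Split each remaining cube into its $2^d$ children. If none remains, play arbitrarily from then on.

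There are at most $4^{dm}$ pairs in phase $m$. By Hoeffding's inequality, all estimates in all phases are accurate to $\gamma/2$, except with probability $\sum_m\delta/(2m^2)\le\delta$. We work on this event.

Let $z$ be the centre of an active cube containing $a^\star$. For every $y$,
$$M(y,z)\le M(y,a^\star)+\gamma/2\le\gamma/2,$$
so this cube survives. By induction, such a cube exists in every phase.

Every surviving centre $y$ has $M(z,y)\le3\gamma/2$. By the Lipschitz condition in each argument, every point of its cube has gap at most $5\gamma/2$. Hence gaps in phase $m$ are at most $5\cdot2^{-m}$. That phase has $O(2^{(2d+2)m}(dm+L))$ rounds, and Lemma B.4 with $\alpha=2d+2$ gives the claim. ∎

### E.3 Regret Upper Bound

We use the sparring reduction (Ailon et al., 2014; Dudík et al., 2015). With $N$ arms and adaptively chosen rewards in $[-1,1]$, Exp3.P has regret $O(\sqrt{NT\log(N/\delta)})$ with probability at least $1-\delta$ (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Section 3.2).

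Take an $\epsilon$-cover of $[0,1]^d$ with $N=\lceil1/\epsilon\rceil^d$ points, and let $z$ be a point of the cover within $\epsilon$ of $a^\star$. For the analysis, draw an independent outcome $Y_t(x,y)$ for every duel of the cover in every round. Run two copies of Exp3.P with independent randomness. The first chooses $A_t$ and has reward vector $Y_t(\cdot,B_t)$. The second chooses $B_t$ and has reward vector $-Y_t(A_t,\cdot)$.

Their realized rewards cancel, so their regrets against $z$ add up to
$$\sum_{t\le T}\big(Y_t(z,B_t)-Y_t(A_t,z)\big).$$
Given the past and the current duel, the $t$-th term has mean $M(z,B_t)+M(z,A_t)\ge\Delta_t-2\epsilon$. Apply the two regret bounds and the Azuma–Hoeffding inequality, each at level $\delta/3$. With probability at least $1-\delta$,
$$R_T\le2\epsilon T+O\big(\sqrt{NT\log(3N/\delta)}\big).$$
Choosing $\epsilon=T^{-1/(d+2)}$ completes the proof. ∎
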